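# Sharp reliability thresholds for probabilistic set covering under limited independence

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the probabilistic set covering problem $\min\{cx \mid \mathbb P(Ax\ge\xi)\ge p,\ x\in\{0,1\}^N\}$ with $c\ge0$, when the blocks of the random 0-1 vector $\xi$ are only pairwise or $k$-wise independent. The probabilistic constraint must hold exactly, and the distribution function is given by an oracle. For pairwise independent blocks the approximability of the problem jumps at $p=1/2$. If $p\ge1/2$, two block-separable mixed integer programs, inside a bisection on the budget, give a feasible solution of at most twice the optimal cost. For every fixed rational $p<1/2$, polynomially many oracle calls cannot guarantee a ratio $o(m/\log m)$, where $m$ is the number of rows. This holds even if $A$ is the identity matrix and the blocks are single rows. For each $k\ge2$ we identify the corresponding threshold $p_k$ for $k$-wise independence, at and above which the loss is $O(k)$. It is the value of an extremal problem from sieve theory, with $p_2=1/2$, $p_4=1/5$ and $\ln(1/p_k)=k/2+O(\sqrt k)$. If pairwise joint probabilities of nonzero outcomes exceed their independent values by a factor of at most $\rho\ge1$, the threshold is $1-1/(2\rho)$ and the loss is again two.

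**Keywords** Probabilistic programming · Set covering · Limited independence · Approximation algorithms · Sieve methods

**Mathematics Subject Classification** 90C15 · 90C10 · 68W25

## 1 Introduction

The subject of this paper is the probabilistic set covering problem

$$
\min\ \{cx \mid \mathbb P(Ax\ge \xi)\ge p,\ \ x\in\{0,1\}^N\}. \tag{PSC}
$$

Here $A$ is a 0-1 matrix with row set $M$ and column set $N$, the costs $c_j$ are nonnegative integers, $\xi$ is a random vector in $\{0,1\}^M$, and $p\in(0,1]$ is the reliability level. We write $m=|M|$, assume that (PSC) is feasible, and denote its optimal value by OPT.

Beraldi and Ruszczyński [4] solved (PSC) by enumerating the $p$-efficient points of Prékopa [15]. Saxena, Goyal and Lejeune [17] showed that if $\xi$ splits into independent blocks $\xi^1,\dots,\xi^L$, this enumeration can be replaced by one mixed integer program that treats each block separately. Their experiments suggest that (PSC) is then not much harder than deterministic set covering. Later exact methods for this and related models use scenario lists [11] or a probability oracle [21].

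How much independence does this phenomenon need? The question arises from [17] itself. The hypothesis stated there is that any *two* blocks are independent. The reformulation, however, writes the distribution function as a product over all blocks, which requires mutual independence. Under the weaker hypothesis it can accept infeasible solutions and reject optimal ones (see Sect. 2). Indeed, pairwise independence imposes only $O(m^2)$ linear conditions on the $2^m$ probabilities of $m$ binary variables.

We show that the answer depends on the reliability level, and we determine the dependence exactly. Each class of distributions in Table 1 has a threshold.

- At and above the threshold, (PSC) reduces to block-separable programs of the kind used in [17]. The cost grows by the factor shown, and the probabilistic constraint holds exactly. The reduction needs an oracle for the distribution function (Theorems 3.2 and 4.4).
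- At every fixed rational level below the threshold, (PSC) is as hard to approximate as it is for arbitrary distributions, even when the blocks are single rows (Theorem 5.3).

**Table 1** Reliability thresholds

| Assumption on the blocks | Threshold | Loss at and above it |
|---|---|---|
| Pairwise independent | $1/2$ | $2$ |
| $\rho$-bounded (Definition 3.1) | $1-1/(2\rho)$ | $2$ |
| 4-wise independent | $1/5$ | $O(1)$ |
| $k$-wise independent | $p_k=e^{-k/2+O(\sqrt k)}$ (Definition 4.1) | $O(k)$ |

For example, let $A$ be balanced and let the components of $\xi$ be pairwise independent. At $p=0.5$ we obtain a polynomial-time $(8/3+\epsilon)$-approximation. At $p=0.49$, every algorithm that makes polynomially many oracle calls has ratio $\Omega(m/\log m)$. Every distribution is $\rho$-bounded for some $\rho$, so the second line of the table also applies to positively correlated demands at high reliability.

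The closest earlier guarantees are of two kinds. Agrawal, Saberi and Ye [1] satisfy the constraint exactly by a reduction to partial set cover, but they assume mutually independent components. Swamy [20] allows arbitrary distributions, but the risk $1-p$ may be exceeded by a factor $1+\epsilon$, and the cost guarantee grows as $1/\epsilon$. For arbitrary distributions, exact feasibility leads to densest subgraph problems, as Goyal and Ravi [8] observed. We know of no earlier reduction for (PSC) under limited independence that combines exact feasibility with a constant loss. In a different direction, Deo and Murthy [7] bound the cost of misspecifying the dependence in continuous chance-constrained models as $p\to1$.

Bounds on the probability of a union under limited independence are well developed [3,6,14,16], and have been applied to mechanism design [6,9]. Applied directly to (PSC), they lose a constant factor in the risk, which can change the optimal cost by an unbounded factor. We instead compare two solutions only on the outcomes where they differ. The extremal quantities that emerge belong to the model problem of sieve theory studied by Selberg [18] and Brady [5].

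Section 2 introduces the two steps from which our algorithms are built. Section 3 treats pairwise conditions and Sect. 4 treats $k$-wise independence. Section 5 proves the matching lower bounds, and Sect. 6 closes with extensions and open questions.

## 2 Separable formulations

Let $M_1,\dots,M_L$ be the partition of $M$ into blocks. A superscript $t$ denotes restriction to $M_t$ when applied to a vector indexed by $M$. For $x\in\{0,1\}^N$ let $z(x)=\min\{Ax,\mathbf 1\}$. Block $t$ *fails* under $x$ if $\xi^t\not\le z^t(x)$. Put

$$F(x)=\mathbb P(\xi\le z(x)),\qquad F_t(x)=\mathbb P(\xi^t\le z^t(x)).$$

The oracle returns $\mathbb P(\xi\le z)$ for any $z\in\{0,1\}^M$. We write $\vee$ for the componentwise maximum, so that $z(x\vee y)=z(x)\vee z(y)$ and $c(x\vee y)\le cx+cy$.

The model of [17] imposes $\prod_tF_t(x)\ge p$. A small example shows what can happen without mutual independence. Take $A=I_3$, unit costs, singleton blocks, and the two laws in Table 2. Both are pairwise independent with marginals $0.1$, and the product formula gives $0.729$ at $x=0$.

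**Table 2** Probability of each vector, by its number of ones

| Number of ones | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| First law | 0.73 | 0.08 | 0.01 | 0 |
| Second law | 0.72 | 0.09 | 0 | 0.01 |

For $p=0.73$ the model rejects $x=0$, which is optimal under the first law. For $p=0.725$ it returns $x=0$, which is infeasible under the second. We shall therefore use the model only as a subroutine.

**Definition 2.1** A function $g$ is *separable* if $g(x)=\sum_tg_t(z^t(x))$, where each $g_t:\{0,1\}^{M_t}\to\mathbb R\cup\{-\infty\}$ is nondecreasing and $g_t(\mathbf 1)$ is finite. An *$\alpha$-solver* takes a separable $g$ and a budget $B\ge0$. It returns $x$ such that $cx\le\alpha B$ and $g(x)\ge g(y)$ for all $y$ with $cy\le B$.

After normalizing $g_t(\mathbf 1)=0$, the constraints of [17, Theorem 2.2] give a 1-solver:

$$
\begin{aligned}
\max\ & \textstyle\sum_t\eta_t\\
\text{s.t. }\ & cx\le B,\quad Ax\ge z,\quad x,z\text{ binary},\\
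& \eta_t\le g_t(v)\Big(1-\textstyle\sum_{i\in M_t,\,v_i=0}z_i\Big) &&\text{if } g_t(v)>-\infty,\\
& \textstyle\sum_{i\in M_t,\,v_i=0}z_i\ge1 &&\text{if } g_t(v)=-\infty .
\end{aligned}
$$

This program has polynomial size when the blocks have bounded size. For singleton blocks and rational $g_t$, the function $g$ is a constant plus the total weight of the covered rows. In that case any $\alpha$-approximation for weighted partial set cover gives an $\alpha$-solver, by bisection on the weight to be covered.

Fix a budget $B$. Each of the following two steps replaces the current solution $x$ by $x\vee u$, where $u$ is the answer of the solver for a certain separable function. Each step thus adds at most $\alpha B$ to the cost.

*Greedy step.* Let $\varphi$ be the identity or the logarithm, and put $G(x)=\sum_t\varphi(F_t(x))$. Call the solver on $u\mapsto G(x\vee u)$. This step uses only the laws of the individual blocks.

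*Correction step.* Call the solver on

$$R(u)=\sum_t\mathbb P\big(t\text{ is the only block that fails under }x,\text{ and }t\text{ does not fail under }x\vee u\big).$$

The $t$th term equals $\mathbb P(\xi^t\le z^t(x\vee u),\ \xi^s\le z^s(x)\ \forall s\ne t)-F(x)$. So $R$ is separable, and it can be tabulated with $\sum_t2^{|M_t|}$ oracle calls.

To analyze the steps, fix $y$ with $cy\le B$ and $F(y)>0$. Given $x$, let $W_t$, $X_t$ and $Y_t$ indicate that block $t$ fails under both $x$ and $y$, under $x$ only, and under $y$ only. Let $W,X,Y$ be their sums over $t$. Then

$$F(x)=\mathbb P(W=X=0),\qquad F(y)=\mathbb P(W=Y=0).\tag{2.1}$$

Define

$$H(x)=\sum_t\varphi(1-\mathbb EW_t),\qquad a=H(x)-G(y),\qquad b=H(x)-G(x).$$

Both $a$ and $b$ are nonnegative. If $\varphi$ is the identity, then $a=\mathbb EY$ and $b=\mathbb EX$.

The first lemma adapts the classical analysis of the greedy method [13].

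**Lemma 2.2** *If $x$ is obtained from $0$ by $K\ge1$ greedy steps, then $a$ and $b$ are finite and $a\ge Kb$.*

*Proof* Let $x^{(0)}=0,\dots,x^{(K)}=x$ be the iterates. A block that fails under $x^{(j-1)}\vee y$ fails under both $x^{(j-1)}$ and $y$. Hence, for $j\ge1$,

$$G(x^{(j)})\ge G(x^{(j-1)}\vee y)\ge H(x^{(j-1)})\ge G(y)>-\infty.\tag{2.2}$$

Let $D=H-G$. Its $t$th term is $\varphi(F_t+\mathbb EX_t)-\varphi(F_t)$. Along the iterates, $F_t$ is nondecreasing and $\mathbb EX_t$ is nonincreasing. Since $\varphi$ is concave and increasing, $D(x^{(j)})\ge D(x^{(K)})=b$ for $1\le j\le K$. By (2.2),

$$a\ge\sum_{j=1}^K\big(H(x^{(j)})-H(x^{(j-1)})\big)\ge\sum_{j=1}^KD(x^{(j)})\ge Kb.\qquad\square$$

**Lemma 2.3** *If $x^+$ is obtained from $x$ by a correction step, then*

$$F(x^+)-F(y)\ \ge\ \mathbb P(W=0,\ Y\ge1)-\mathbb P(W=0,\ X\ge2).$$

*Proof* Write $x^+=x\vee u$. The events in $R(u)$ are disjoint, and on each of them some block fails under $x$ while none fails under $x^+$. Hence $F(x^+)\ge F(x)+R(u)\ge F(x)+R(y)$.

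If $W=0$ and $X=1$, exactly one block fails under $x$, and it does not fail under $x\vee y$. So $R(y)\ge\mathbb P(W=0,X=1)$, and therefore $F(x^+)\ge\mathbb P(W=0,X\le1)$. Now subtract $F(y)=\mathbb P(W=0,Y=0)$. □

Neither lemma assumes any independence. After the correction step, $y$ can have an advantage only on outcomes that involve two blocks at once, and pairwise information controls such outcomes.

## 3 Pairwise independent and boundedly correlated blocks

**Definition 3.1** Let $\rho\ge1$. The blocks are *$\rho$-bounded* if

$$\mathbb P(\xi^s=v,\ \xi^t=w)\le\rho\,\mathbb P(\xi^s=v)\,\mathbb P(\xi^t=w)$$

for all $s\ne t$ and all nonzero $v,w$.

Pairwise independent blocks are 1-bounded. For singleton blocks, $\rho$ can be read from the first two moments of $\xi$. Nothing is assumed about dependence within a block, or about joint behavior of higher order.

**Theorem 3.2** *Let the blocks be $\rho$-bounded, let $B\ge\mathrm{OPT}$, and let $\varphi$ be the identity. Start from $x=0$.*

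1. *If $p\ge1-1/(2\rho)$, one greedy step followed by one correction step gives a feasible solution of (PSC) of cost at most $2\alpha B$.*
2. *If $p>1-1/(2\rho)$ and $\kappa=(1-2\rho(1-p))^{-1/2}$, then $\lceil\kappa\rceil$ greedy steps alone give a feasible solution. For singleton blocks, a feasible solution of cost at most $\kappa\alpha B+\max_jc_j$ can be found using only the solver and the marginals.*

*Proof* Let $y$ be optimal. The variables $W_t,X_t,Y_t$ are nonnegative functions of $\xi^t$ that vanish at $\xi^t=0$. So for two of them from different blocks, the mean of the product is at most $\rho$ times the product of the means.

Let $V=W+Y$ be the number of blocks that fail under $y$, and let $\mu=\mathbb EV$. Then $\mathbb E[V(V-1)]\le\rho\mu^2$. By the Cauchy–Schwarz inequality,

$$\frac1{2\rho}\ge1-p\ge\mathbb P(V\ge1)\ge\frac{\mu}{1+\rho\mu},$$

so $\rho\mu\le1$. Bonferroni's inequality gives $1-p\ge\mu-\rho\mu^2/2$. Together these yield

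$$1-\rho\mu\ \ge\ \sqrt{1-2\rho(1-p)}.\tag{3.1}$$

The indicator of $\{W=0,Y\ge1\}$ is at least $Y-\binom Y2-YW$. Since $Y_tW_t=0$ and $\mathbb EW=\mu-a$,

$$\mathbb P(W=0,Y\ge1)\ge a-\frac{\rho a^2}2-\rho a(\mu-a)=a(1-\rho\mu)+\frac{\rho a^2}2.\tag{3.2}$$

For part 1, Lemma 2.2 gives $a\ge b$ after the greedy step. Also $\mathbb P(X\ge2)\le\mathbb E\binom X2\le\rho b^2/2$. By Lemma 2.3,

$$F(x^+)-F(y)\ge a(1-\rho\mu)+\frac\rho2(a^2-b^2)\ge0.$$

For part 2, relations (2.1), (3.1) and (3.2) give, for every $x$,

$$F(x)-F(y)=\mathbb P(W=0,Y\ge1)-\mathbb P(W=0,X\ge1)\ge a/\kappa-b.$$

So $x$ is feasible whenever $a\ge\kappa b$. Lemma 2.2 now proves the first claim.

For singleton blocks, give row $i$ the weight $q_i=\mathbb P(\xi_i=1)$, and write $\kappa=K+\theta$ with $K=\lfloor\kappa\rfloor$. After $K$ greedy steps, let $b_0$ be the value of $b$. Then $a-\kappa b\ge-\theta b_0$. By (2.2), the answer $u$ of one more greedy step covers new rows of total weight at least $b_0$.

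Credit the weight of each new row to one column of $u$ that covers it. Sort these columns by decreasing ratio of credit to cost, with zero-cost columns first. Add to $x$ the shortest prefix that holds at least a fraction $\theta$ of the credit. This prefix costs at most $\theta\,cu+\max_jc_j$. Each newly covered row $i$ either raises $a$ by $q_i$ or lowers $b$ by $q_i$. Since $\kappa\ge1$, the quantity $a-\kappa b$ rises by at least $\theta b_0$ and becomes nonnegative. □

We add three remarks. First, OPT need not be known. The procedure succeeds for every $B\ge\mathrm{OPT}$, and the oracle tells us whether it has succeeded. Bisection finds an integer $B$ at which it succeeds and such that either $B=0$ or it fails at $B-1$. This $B$ is at most OPT.

Second, the loss in part 2 is small at the reliability levels tested in [17]. For $\rho=1$ and $p=0.80,\ 0.90,\ 0.95$, the factor $\kappa$ is about $1.29,\ 1.12,\ 1.05$. Proposition 5.5 shows that for $\rho=1$ it cannot be improved using marginals alone.

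Third, the theorem covers common shocks. Suppose that, given a factor $\Theta\ge0$ with mean one, the blocks are independent and the probability of each nonzero outcome is proportional to $\Theta$. Then we may take $\rho=\mathbb E\Theta^2$. If $\Theta$ has standard deviation 2, the theorem applies for all $p\ge0.9$.

**Corollary 3.3** *Let the blocks be $\rho$-bounded singletons, let $p\ge1-1/(2\rho)$, and fix $\epsilon>0$. In time polynomial in the size of the input and of the (rational) oracle answers, (PSC) can be approximated within $2+\epsilon$ if $A=I$, within $8/3+\epsilon$ if $A$ is balanced, within $2f$ if each row has at most $f\ge2$ ones, and within $O(\log m)$ in general.*

*Proof* Apply Theorem 3.2(1) with known algorithms for weighted partial set cover. For $A=I$ that problem is minimum knapsack. Bar-Yehuda [2] gives $\alpha=f$. Könemann, Parekh and Segev [10] give $\alpha=O(\log m)$ in general, and $\alpha=4/3+\epsilon$ when the prize-collecting problem can be solved exactly on all submatrices. The latter holds for balanced $A$, because $[A\ I]$ is then balanced and has an integral covering polyhedron. □

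## 4 $k$-wise independent blocks

The blocks are *$k$-wise independent* if any $k$ or fewer of them are mutually independent. Let $\mathcal P_j(\lambda)$ be the set of laws on $\{0,1,2,\dots\}$ whose moments of order at most $j$ equal those of the Poisson law $\mathrm{Poi}(\lambda)$.

We use two operations on such laws. Adding an independent $\mathrm{Poi}(s)$ variable maps $\mathcal P_j(\lambda)$ into $\mathcal P_j(\lambda+s)$. *Thinning by $\theta$*, which keeps each unit independently with probability $\theta$, maps it into $\mathcal P_j(\theta\lambda)$.

**Definition 4.1** Let $u_j(\lambda)$ and $\ell_j(\lambda)$ be the supremum and infimum of $Q(0)$ over $Q\in\mathcal P_j(\lambda)$. For $j\ge1$ and $k\ge2$, put

$$v_j=\inf\{\lambda\mid Q(0)=0\text{ for some }Q\in\mathcal P_j(\lambda)\},\qquad p_k=u_k(v_{k-1}).$$

Informally, once one block is known to fail, the others are only $(k-1)$-wise independent. If their total failure intensity exceeds $v_{k-1}$, one of them can always fail too, and repairing the first block then gains nothing. The number $p_k$ is the supremum of the reliability levels at which this can occur.

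The estimates on $u_j$ and $v_j$ in the next proposition are not new. The bound on $u_{2d}$ and the lower bound on $v_{k-1}$ come from Selberg's sieve [18]. The upper bound on $v_{k-1}$, and the idea of its proof, are due to Brady [5]. We include short proofs.

**Proposition 4.2** *For every $d\ge0$, $u_{2d}(\lambda)\le\big(\sum_{i\le d}\lambda^i/i!\big)^{-1}$. If $k\ge2$ and $d=\lfloor k/2\rfloor$, then*

$$d\le v_{k-1}\le(\sqrt d+1)^2,\qquad e^{-(\sqrt d+1)^2}\le p_k\le2e^{-d}.$$

*Moreover, $p_2=1/2$ and $p_4=1/5$.*

*Proof* The case $\lambda=0$ is trivial, so let $\lambda>0$. Let $Z\sim\mathrm{Poi}(\lambda)$, $\langle f,g\rangle=\mathbb Ef(Z)g(Z)$ and $e_i=\lambda^i/i!$. Write $Tf(s)=f(s+1)$ and $\Delta=T-I$. The Charlier polynomials $C_i$, of degree $i$, are orthogonal and satisfy

$$C_i(0)=1,\qquad\|C_i\|^2=1/e_i,\qquad\Delta C_i=-(i/\lambda)C_{i-1}.$$

We also use the identity $\mathbb E[Zh(Z)]=\lambda\,\mathbb Eh(Z+1)$.

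For $f=\sum_{i\le d}e_iC_i$ we have $f(0)=\|f\|^2=\sum_{i\le d}e_i$. Every $Q\in\mathcal P_{2d}(\lambda)$ satisfies $Q(0)f(0)^2\le\|f\|^2$, which proves the bound on $u_{2d}$.

Next let $f=\sum_{i<d}(d-i)e_iC_i$, so that $Tf=\sum_{i<d}e_iC_i$. Using $ie_i=\lambda e_{i-1}$, we obtain

$$\mathbb E[(1-Z)f(Z)^2]=\sum_{i<d}(d-i)^2e_i-\lambda\sum_{i<d}e_i=(d-\lambda)\sum_{i<d}(d-i)e_i.$$

The polynomial $(1-s)f(s)^2$ has degree $2d-1$ and is nonpositive for $s\ge1$. So if $\lambda<d$, every law in $\mathcal P_{2d-1}(\lambda)$ has an atom at zero. Hence $v_{k-1}\ge v_{2d-1}\ge d$.

Now let $\lambda>(\sqrt d+1)^2$ and $r=\sqrt{d/\lambda}$, so that $\lambda(1-r)^2>1$. On polynomials of degree at most $d$, the operator $\Delta$ has norm $r$. For such a polynomial $f$ and $g=Tf$, we therefore have $\|g\|\ge(1-r)\|f\|$ and

$$\mathbb E[(Z-1)f(Z)f(Z+1)]=\lambda\langle g,Tg\rangle-\langle f,g\rangle\ge\Big(\lambda(1-r)-\frac1{1-r}\Big)\|g\|^2\ge0.$$

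Also $\langle f,Tf\rangle\ge(1-r)\|f\|^2$. The space of such $f$ is finite-dimensional, so for large $n$ we have $\mathbb E[(n-Z)f(Z)f(Z+1)]\ge0$ for all of them.

Consider the cyclic polytope with vertices $(i,i^2,\dots,i^{2d+1})$, $i=1,\dots,n$. By Gale's evenness condition [22, Theorem 0.7], the vertices of a facet correspond to one of the endpoints $1,n$ together with $d$ disjoint pairs of consecutive integers. The facet inequalities thus correspond to polynomials $(s-1)f(s)f(s+1)$ and $(n-s)f(s)f(s+1)$ with $\deg f=d$. The Poisson moment vector satisfies all of them, so it is the moment vector of a law on $\{1,\dots,n\}$. Hence $v_{k-1}\le v_{2d+1}\le(\sqrt d+1)^2$.

It follows that $e^{-v_{k-1}}\le p_k\le(\sum_{i\le d}d^i/i!)^{-1}\le2e^{-d}$. The last step uses the fact that $d$ is a median of $\mathrm{Poi}(d)$.

Finally, the point mass at 1 shows that $v_1=1$. The law with masses $\frac23,\frac13$ at $1,4$ shows that $v_3=2$. The bound $u_2(1)\le\frac12$ is attained by masses $\frac12,\frac12$ at $0,2$. The bound $u_4(2)\le\frac15$ is attained by masses $\frac15,\frac23,\frac2{15}$ at $0,2,5$. □

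To reach the threshold itself, we need to know how fast $\ell_j$ can vanish at $v_j$.

**Lemma 4.3** *For $j\ge1$ and $0\le s\le v_j$, we have $\ell_j(s)\ge e^{-s}(1-s/v_j)$.*

*Proof* The case $s=0$ is clear. Suppose that $s>0$ and that $Q\in\mathcal P_j(s)$ violates the bound. Then $\lambda=s/(1-e^sQ(0))$ lies in $[s,v_j)$. The signed measure

$$\mathrm{Poi}(\lambda)+\frac\lambda s\,e^{s-\lambda}\big(Q-\mathrm{Poi}(s)\big)$$

has the moments of $\mathrm{Poi}(\lambda)$ of orders $0,\dots,j$. Its mass at $n\ge1$ is at least $e^{-\lambda}(\lambda^n-\lambda s^{n-1})/n!\ge0$. Its mass at zero vanishes by the choice of $\lambda$. This contradicts $\lambda<v_j$. □

**Theorem 4.4** *There is an absolute constant $C$ with the following property. Let $k\ge2$, let the blocks be $k$-wise independent, and let $p\ge p_k$ and $B\ge\mathrm{OPT}$. Starting from $0$, perform $K=\lceil Ck\rceil$ greedy steps with $\varphi=\ln$ and then one correction step. The result is feasible for (PSC) and costs at most $(K+1)\alpha B$.*

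*Proof* Let $y$ be optimal, let $x$ be the result of the greedy steps, and write $v=v_{k-1}$ and $d=\lfloor k/2\rfloor$. By Lemma 2.3 it suffices to prove

$$\mathbb P(W=0,Y\ge1)\ge\mathbb P(W=0,X\ge2).\tag{4.1}$$

If $b=0$, then $X=0$ almost surely and (4.1) holds. So by Lemma 2.2 we may assume that $a\ge Kb>0$.

Put $\omega_t=-\ln(1-\mathbb EW_t)$, $\omega=\sum_t\omega_t$ and $a_t=-\omega_t-\ln F_t(y)$, so that $a=\sum_ta_t$. The three events $\{W_t=1\}$, $\{Y_t=1\}$ and $\{W_t=Y_t=0\}$ have probabilities

$$1-e^{-\omega_t},\qquad e^{-\omega_t}(1-e^{-a_t}),\qquad e^{-\omega_t-a_t}.$$

Using $\xi^t$ and fresh randomness for each block, we can therefore construct independent variables $W'_t\sim\mathrm{Poi}(\omega_t)$ and $Y'_t\sim\mathrm{Poi}(a_t)$ such that

$$\{W_t=1\}=\{W_t'\ge1\},\qquad\{Y_t=1\}=\{W'_t=0,\ Y'_t\ge1\}.$$

The pairs $(W_t',Y_t')$ are $k$-wise independent. So their sum $(W',Y')$ has the same joint moments of total order at most $k$ as a pair of independent Poisson variables with means $\omega$ and $a$.

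We first claim that $\omega+a\le v$. The law of $W'+Y'$ lies in $\mathcal P_k(\omega+a)$ and has mass $F(y)\ge p_k$ at zero. If $\omega+a>v$, thinning by $v/(\omega+a)$ gives a law in $\mathcal P_k(v)$ with strictly larger mass at zero. This contradicts $p_k=u_k(v)$.

Next we bound the left side of (4.1). Reweight the probability measure by $Y'/a$. Under the new measure, $(W',Y'-1)$ has the joint moments of the same Poisson pair up to order $k-1$. Thinning $Y'-1$ by $\theta\in(0,1)$ and adding $W'$ gives a law in $\mathcal P_{k-1}(\omega+\theta a)$. Considering its mass at zero, we get

$$\mathbb E\big[\mathbf 1_{\{W'=0\}}\,Y'(1-\theta)^{Y'-1}\big]\ge a\,\ell_{k-1}(\omega+\theta a).$$

Integrate over $\theta$, and apply Lemma 4.3 together with $v-\omega\ge a$:

$$
\mathbb P(W=0,Y\ge1)\ \ge\ \frac{e^{-\omega}}v\int_0^ae^{-s}(a-s)\,ds
\ =\ \frac{e^{-\omega}}v\,(a-1+e^{-a})\ \ge\ \frac{e^{-\omega}a^2}{v(v+2)}.\tag{4.2}
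$$

The last step uses $(2+a)e^{-a}\ge2-a$ and $a\le v$.

For the right side of (4.1), construct $(W'',X'')$ in the same way from the pairs $(W_t,X_t)$, with means $\omega$ and $b$. The event $\{W=0,X\ge2\}$ is contained in $\{W''=0,X''\ge2\}$. After reweighting by $X''(X''-1)/b^2$, the law of $W''$ lies in $\mathcal P_{k-2}(\omega)$. Since $k-2\ge2(d-1)$ and $\omega\le(\sqrt d+1)^2$, Proposition 4.2 gives

$$\mathbb P(W=0,X\ge2)\le\frac{b^2}2u_{k-2}(\omega)\le\frac{e^{-\omega}b^2}{2\gamma_d},\qquad\gamma_d=\mathbb P\big(\mathrm{Poi}((\sqrt d+1)^2)\le d-1\big).\tag{4.3}$$

Each $\gamma_d$ is positive. By the central limit theorem, $\gamma_d$ tends to the standard normal probability of $(-\infty,-2]$, so $\inf_d\gamma_d>0$. By (4.2) and (4.3), inequality (4.1) holds once $K^2\ge v(v+2)/(2\gamma_d)$. Since $v=O(k)$, this is true for a suitable $C$. □

With $\varphi=\ln$, the greedy step maximizes the logarithm of the product formula of [17]. Thus that model, applied $O(k)$ times and corrected once, gives a valid solution even though the product formula may be false.

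For singleton blocks, irrational data can be avoided. Lemma 2.2 holds, with the same proof, for arbitrary nonnegative row weights. We may therefore replace the weights $-\ln(1-q_i)$ by rationals within a factor of two, and double $K$. A row with $q_i=1$ receives a weight larger than the sum of the finite weights, which forces the first step to cover it. Consequently, for $k$-wise independent components and $p\ge p_k$, Corollary 3.3 holds with its ratios multiplied by $O(k)$.

## 5 Lower bounds

We now show that below the threshold an arbitrary distribution can be hidden inside a $k$-wise independent one. In this section all blocks are singletons. For a law $\nu$ on 0-1 vectors, $\nu[z]$ denotes the probability of $\{s\mid s\le z\}$.

**Lemma 5.1** *Let $Q\in\mathcal P_j(\lambda)$, $j\ge1$, have at least $j+1$ support points. For all large $n$ there is a $j$-wise independent law on $\{0,1\}^n$ with marginals $\lambda/n$. These laws can be chosen so that their mass at $0$ tends to $Q(0)$, and is zero if $Q(0)=0$.*

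*Proof* Restrict $Q$ to $\{0,\dots,n\}$. Its moments of orders $0,\dots,j$ converge to those of $\mathrm{Poi}(\lambda)$, and so do those of $\mathrm{Bin}(n,\lambda/n)$. A Vandermonde matrix is invertible, so we can make the two moment vectors equal by changing the masses at $j+1$ fixed support points by $o(1)$. For large $n$ the result is a probability law.

Draw an integer from this law, and then a uniformly random vector with that many ones. Any $i\le j$ given coordinates all equal one with probability $(\lambda/n)^i$, as required. □

**Lemma 5.2** *Let $\nu_0$ be a $k$-wise independent law on $\{0,1\}^n$ with all masses at least $\eta>0$. Let $\sigma$ be a $k$-wise independent law on $\{0,1\}^m$ with $\sigma(0)\ge1-\eta$. For each nonzero $s\in\{0,1\}^m$, let $\nu^s$ be a $(k-1)$-wise independent law with the marginals of $\nu_0$. Then there is a $k$-wise independent vector $(\zeta,\chi)$, with $\zeta\sim\sigma$ and $\chi\sim\nu_0$, such that*

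$$\mathbb P(\zeta\le z,\ \chi\le w)=\nu_0[w]-\sum_{s\not\le z}\sigma(s)\,\nu^s[w].\tag{5.1}$$

*Proof* Put $\nu^0=\big(\nu_0-\sum_{s\ne0}\sigma(s)\nu^s\big)/\sigma(0)$. This measure is nonnegative by the choice of $\eta$. It is an affine combination of $(k-1)$-wise independent laws with the same marginals, so it is such a law itself.

Draw $\zeta$ from $\sigma$ and then $\chi$ from $\nu^\zeta$. Then $\chi\sim\nu_0$, and (5.1) follows. Any $k$ coordinates of $\chi$ are independent. Any $k-1$ coordinates of $\chi$ have the same product law conditionally on every value of $\zeta$. Since $\sigma$ is $k$-wise independent, so is $(\zeta,\chi)$. □

**Theorem 5.3** *Fix a rational $p>0$, and either $k\ge2$ with $p<p_k$, or $\rho\ge1$ with $p<1-1/(2\rho)$. Every feasible instance of (PSC), with an arbitrary law $\pi$ and an arbitrary level $p'$, can be transformed into an instance with the following properties.*

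1. *Its level is $p$, and its matrix is $\mathrm{diag}(A,I)$ with $I$ of constant size.*
2. *Its components are $k$-wise independent, or $\rho$-bounded, respectively.*
3. *The optimal value is unchanged, and every feasible solution yields a feasible solution of the original instance of no larger cost.*

*If $\pi$ is given as a list of scenarios, the new law can be listed in polynomial time. If $\pi$ is given by an oracle, each new oracle call can be answered with one call to the original oracle.*

*Proof* Consider first $k$-wise independence, and let $v=v_{k-1}$. Choose $Q\in\mathcal P_k(v)$ with $Q(0)>p$, and then a rational $\lambda>v$ with $e^{v-\lambda}Q(0)>p$. Choose also $\lambda'<\lambda$ and $Q'\in\mathcal P_{k-1}(\lambda')$ with $Q'(0)=0$. Add independent Poisson variables to bring both means to $\lambda$. The resulting laws have infinite support.

By Lemma 5.1, for some $n>\lambda$ there are laws $\nu_0,\nu_1$ on $\{0,1\}^n$, with marginals $\lambda/n$, such that

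- $\nu_0$ is $k$-wise independent and $\nu_0(0)>p$;
- $\nu_1$ is $(k-1)$-wise independent and $\nu_1(0)=0$.

These are rational linear conditions, so we may take both laws rational. Let $\nu_*$ be the product law with the same marginals. Mixing a small amount of $\nu_*$ into $\nu_0$, we may assume that all masses of $\nu_0$ are at least some rational $\eta>0$. All these objects depend only on $k$ and $p$.

Put $\tau=\min\{\eta,1/3\}/m$. We need a $k$-wise independent law $\sigma$ on $\{0,1\}^m$ with marginals $\tau$, and a number $\delta'>0$, such that $\sigma\ge\delta'\pi$. Any such law has $\sigma(0)\ge1-m\tau\ge1-\eta$. In the oracle case, take the product law and $\delta'=\tau^m$.

In the scenario case, identify vectors with subsets of $M$ and take $\delta'=\tau^k/(4(m+1)^k)$. For $|S|>k$ put $\sigma(S)=\delta'\pi(S)$. Let $r(U)\in[0,\delta']$ be the total mass so assigned to supersets of $U$. For $|S|\le k$ put

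$$\sigma(S)=\sum_{U\supseteq S,\ |U|\le k}(-1)^{|U\setminus S|}\big(\tau^{|U|}-r(U)\big).$$

By Möbius inversion, the supersets of each $U$ with $|U|\le k$ have total mass $\tau^{|U|}$. Moreover, for $|S|\le k$,

$$\sigma(S)\ge\tau^{|S|}\Big(1-\sum_{i\ge1}(m\tau)^i\Big)-(m+1)^k\delta'\ge\frac{\tau^k}4\ge\delta'.$$

So $\sigma$ has the required properties, and its support has polynomial size.

Let $\delta=\min\{\delta'\nu_*(0),\ \nu_0(0)-p\}$. Apply Lemma 5.2 with

$$\nu^s=(1-\theta_s)\nu_1+\theta_s\nu_*,\qquad\theta_s=\frac{\delta\,\pi(s)}{\sigma(s)\,\nu_*(0)}\in[0,1],$$

where $\theta_s=0$ if $\sigma(s)=0$. Formula (5.1) becomes

$$\mathbb P(\zeta\le z,\chi\le w)=\nu_0[w]-\nu_1[w]\,(1-\sigma[z])-\delta\,\frac{\nu_*[w]-\nu_1[w]}{\nu_*(0)}\,(1-\pi[z]).$$

In the oracle case this takes one call for $\pi$ to evaluate. At $w=0$ it equals $\nu_0(0)-\delta(1-\pi[z])$.

Append to $(\zeta,\chi)$ one more independent component, equal to zero with probability $p/(\nu_0(0)-\delta(1-p'))\le1$. Give each of the $n+1$ new rows its own column, of cost $1+\sum_jc_j$. A solution $x$ that uses no new column is feasible at level $p$ exactly when $\pi[z(x)]\ge p'$. A solution that uses a new column can be replaced by the cheaper feasible solution consisting of all the old columns. This proves the theorem for $k$-wise independence.

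For the $\rho$-bounded case, choose a rational $\rho'\in[1,\rho]$ with $1/2<\rho'(1-p)<1$. Carry out the construction for $k=2$ at level $1-\rho'(1-p)<1/2$. Then multiply the whole random vector by an independent Bernoulli variable with mean $1/\rho'$. The components become $\rho'$-bounded, and every failure probability is divided by $\rho'$. So the same solutions are now feasible at level $p$. □

**Corollary 5.4** *For each class and level in Theorem 5.3, the following hold even when $A$ is the identity matrix.*

1. *Suppose that a randomized algorithm makes polynomially many oracle calls and, with probability at least $1/2$, returns a feasible solution within a factor $\beta(m)$ of optimal. Then $\beta(m)=\Omega(m/\log m)$.*
2. *Under the Exponential Time Hypothesis, there is a constant $c_0$ such that no polynomial-time algorithm achieves ratio $m^{1/(\log\log m)^{c_0}}$ on scenario lists.*

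*Proof* By Theorem 5.3 it suffices to prove both claims for arbitrary laws and levels, with $A=I$ and unit costs.

For part 1 we hide a random set, as is usual for value-oracle bounds [19]. Let $\pi_0$ be uniform on the subsets of $M$ of size greater than $m/2$, and call the other subsets *small*. For a small set $S$, define

$$\pi_S[z]=\begin{cases}4^{-m}&\text{if $z$ is small and contains }S,\\ \pi_0[z]&\text{otherwise.}\end{cases}$$

Möbius inversion gives mass $4^{-m}$ to $S$ and zero to every other small set. It changes each remaining mass of $\pi_0$, which is at least $2^{-m}$, by at most $2^m4^{-m}$. The total mass is $\pi_S[\mathbf 1]=1$. Hence $\pi_S$ is a probability law. At level $p'=4^{-m}$ the optimal value is $|S|$, and every small feasible set contains $S$.

Suppose the algorithm makes at most $m^\gamma$ calls. Choose $S$ uniformly among the sets of size $h=\lceil(\gamma+1)\log_2m\rceil$. A fixed small set contains $S$ with probability at most $2^{-h}$. Run the algorithm on $\pi_0$. With probability $1-o(1)$, neither its output nor any of its queries is a small superset of $S$. In that event the run on $\pi_S$ is identical, and the output is infeasible or costs more than $m/2$. Thus $\beta(m)\ge m/(2h)$ for large $m$.

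For part 2 we use the link with dense subgraphs noted in [8]. Manurangsi [12] proved the following under the Exponential Time Hypothesis. For some constant $c_1$, no polynomial-time algorithm distinguishes $m$-vertex graphs that contain an $h$-clique from those in which every $h$ vertices span at most $\binom h2m^{-1/(\log\log m)^{c_1}}$ edges.

Given a graph with edge set $E$, where we may assume $|E|\ge\binom h2$, let $\xi$ be the incidence vector of a uniformly random edge. Put $p'=\binom h2/|E|$. In the first case $\mathrm{OPT}\le h$. In general, a feasible set of size $s$ has $s\ge h$, and by averaging some $h$ of its vertices span at least $\binom h2(h/s)^2/2$ edges. In the second case, therefore, $\mathrm{OPT}\ge h\,m^{1/(2(\log\log m)^{c_1})}/\sqrt2$. Any $c_0>c_1$ suffices. □

The last result shows that, for pairwise independent components, the factor $\kappa$ of Theorem 3.2(2) is the exact price of knowing only the marginals. In particular, marginals alone give no constant factor that is uniform in $p>1/2$.

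**Proposition 5.5** *Let $1/2<p<1$ and $1\le\kappa'<(2p-1)^{-1/2}$. For every positive integer $B$ there are a matrix $A$, with unit costs, and marginals with the following property. For every $x$ of cost at most $\kappa'B$, some pairwise independent law with these marginals makes $x$ infeasible while $\mathrm{OPT}\le B$.*

*Proof* Choose $\lambda$ with $\sqrt{2p-1}<1-\lambda<1/\kappa'$. The law with masses $1-\lambda+\lambda^2/2$, $\lambda-\lambda^2$ and $\lambda^2/2$ at $0,1,2$ lies in $\mathcal P_2(\lambda)$, and its mass at zero exceeds $p$. Apply Lemma 5.1 and mix in a small amount of the product law. This gives a pairwise independent $\nu_0$ on $\{0,1\}^n$ with full support and $\nu_0(0)>p$. Take $n$ so large that $1-\lambda/n>\kappa'(1-\lambda)$.

We use two further laws with marginals $\lambda/n$. Under $\nu_+$ all coordinates are equal, so $\nu_+(0)=1-\lambda/n$. Under $\nu_-$ at most one coordinate is nonzero, so $\nu_-(0)=1-\lambda$.

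Let $h=\lfloor\kappa'B\rfloor$, and let $A$ consist of $I_{h+B}$ followed by $n+1$ zero rows. Let $\sigma$ be the product law on the first $h+B$ rows with a small marginal $\tau$. By monotonicity it suffices to treat $x$ with exactly $h$ ones. Put $y=\mathbf 1-x$. Apply Lemma 5.2 with $\nu^s=\nu_-$ for $s\le x$ and $\nu^s=\nu_+$ otherwise. By (5.1),

$$
\begin{aligned}
\mathbb P(\zeta\le x,\chi=0)&=\nu_0(0)-\tau B(1-\lambda/n)+O(\tau^2),\\
\mathbb P(\zeta\le y,\chi=0)&=\nu_0(0)-\tau h(1-\lambda)+O(\tau^2).
\end{aligned}
$$

By symmetry, neither value depends on the choice of $x$. For small $\tau$ the second exceeds both the first and $p$. Let the last component be independent of the others, with its marginal chosen so that $F(y)=p$. Then $cy=B$ and $F(x)<p$. □

## 6 Concluding remarks

We have determined when limited independence is enough to reduce (PSC), with bounded loss and exact feasibility, to the block-separable programs of Saxena, Goyal and Lejeune. Pairwise independence suffices exactly when $p\ge1/2$. As $p\to0$, the order of independence that is necessary and sufficient is $(2+o(1))\ln(1/p)$, whatever the number of rows.

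The proofs of Theorems 3.2(1) and 4.4 use little about set covering. They need a starting decision of cost zero, and an operation $\vee$ under which cost is subadditive and every block satisfied by $x$ or by $y$ stays satisfied. For pairwise or $k$-wise independent blocks they therefore also apply to $\min\{cx\mid\mathbb P(Tx\ge\xi)\ge p,\ x\ge0\}$, with $c\ge0$, a random nonnegative matrix $T$ and a real right-hand side. One then needs a solver for the corresponding separable problems, which may themselves be hard.

The thresholds are exact, but we do not know whether the factors $2$ and $O(k)$ are best possible. The lower bounds concern exact feasibility and do not conflict with algorithms that relax the risk, such as that of [20]. We have not tested the method computationally.
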